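# On the XOR criterion for mixtures of decision stumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier obtained by aggregating decision stumps never has four points in XOR position. The converse, stated by Blanchard, Lugosi, and Vayatis, fails from dimension three on. We ask by how much it can fail, and find that it becomes true again for many weak independent features, provided that groups of coordinates may be exchanged. Let $\xi$ be the frequency of XOR positions and let $\tau$ be the largest effect of one feature on the class probability. Every set whose probability is bounded away from $0$ and $1$ is within $C(\tau+\xi^{1/3})$ of a mixture of stumps. The constant depends neither on the dimension nor on the marginal distributions, and both exponents are optimal. The result extends to posterior probabilities, which are approximated by additive models with a monotone link. It follows that logistic boosting of stumps on deliberately corrupted labels, with a recalibrated threshold, comes equally close to the Bayes risk.

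**Keywords:** classification, boosting, decision stumps, additive models, XOR position

## 1. Introduction

Boosting with decision stumps returns the sign of an additive function $f(x)=f_1(x_1)+\dots+f_d(x_d)$. If two points exchange some of their coordinates, the sum of their scores does not change. Two positive points therefore cannot be recombined into two negative ones. Blanchard, Lugosi, and Vayatis (2003) call the forbidden configuration an XOR position. Their Theorems 14 and 15 assert that a set can be realized, or approximated, by stumps as soon as no XOR position arises from exchanging a single coordinate.

This is correct in the plane. In higher dimensions the proof takes for granted that every monotone layer is the positive set of an additive function, and that is false for $d=3$ (Example 1 below). Allowing the exchange of arbitrary groups of coordinates does not repair the statement. Counterexamples of this kind are classical in measurement theory and threshold logic.

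These counterexamples concern exact representation. In classification the relevant question is quantitative, and it does not seem to have been asked: *how far from a mixture of stumps can a set be if it has no XOR positions, or only a few?*

We answer it for independent features. The distance is at most of the order of the largest effect of a single feature plus the cube root of the frequency of XOR positions, and neither term can be improved. For instance, if each of $d$ features has an effect $O(d^{-1/2})$, then a balanced set without XOR positions is within $O(d^{-1/2})$ of a mixture of stumps. No smoothness is assumed.

Section 2 contains the definitions and a comparison with earlier work. The results are stated in Section 3, and the examples of Section 4 show that they are sharp. The upper bounds are proved in Section 5, with the help of some facts on independent sums collected in Appendix A.

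## 2. Setup

### 2.1 Problem formulation and notation

Let $(X,Y)$ take values in $[0,1]^d\times\{-1,1\}$. We assume that the coordinates $X_1,\dots,X_d$ are independent. Their distributions are arbitrary, so finite alphabets are included. Put $\eta(x)=\mathbb P[Y=1\mid X=x]$. A set $B$ corresponds to the case $\eta=\mathbb I_B$. The error probability of the rule that predicts $1$ on $\{f>0\}$ is $L(f)$, and the Bayes risk is $L^*$.

Let $\mathcal F_\lambda$ be the class of combinations of stumps with total weight at most $\lambda$. The union of these classes consists of the additive step functions. The distance of a set from the mixtures of stumps is

$$\Delta(B)=\inf\Big\{\mathbb P\big[X\in B\,\triangle\,\{f>0\}\big]: f\in\textstyle\bigcup_\lambda\mathcal F_\lambda\Big\}.$$

The *main effects* of $\eta$ and their maximal size are

$$m_i(X_i)=\mathbb E[\eta(X)\mid X_i]-\mathbb E\eta(X),\qquad \tau=\max_i\|m_i\|_\infty .$$

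Given $J\subset\{1,\dots,d\}$, write a point as $(y,z)$, where $y$ holds the coordinates in $J$. For independent copies $(y,z)$ and $(y',z')$ of $X$, define

$$\xi_J=\mathbb E\Big[\big(\eta(y,z)-\eta(y',z)\big)_+\big(\eta(y',z')-\eta(y,z')\big)_+\Big].$$

This measures how much the comparison between $y$ and $y'$ is reversed by a change of context. For a set $B$, it is the probability of the *XOR position*

$$(y,z),\,(y',z')\in B,\qquad (y',z),\,(y,z')\notin B .$$

A set of coordinates is *$\rho$-random* if it contains each index independently with probability $\rho$. Let $\xi(\rho)$ be the mean of $\xi_J$ over a $\rho$-random $J$. The *XOR frequency* is

$$\xi=\int_0^1\xi(\rho)\,d\rho .$$

### 2.2 Relation to earlier work

**Exact representation.** Debreu (1960) proved that a continuous ordering of a product of connected spaces, with at least three essential factors, is additive if no comparison is reversed by a change of context. Versions based on solvability axioms are given by Krantz, Luce, Suppes, and Tversky (1971) and, for ordered classes, by Bouyssou and Marchant (2010). The idea that fine divisibility forces additivity already appears in Savage (1954).

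On finite products such statements fail (Kraft, Pratt, and Seidenberg, 1959). For Boolean functions, the absence of XOR positions is the 2-asummability of Elgot (1961), and no exchange condition of bounded order characterizes threshold functions (see Taylor and Zwicker, 1995). Theorem 1 is a quantitative form of Debreu's theorem that needs neither continuity nor solvability and tolerates violations of the axiom.

**Stability of halfspaces.** The closest quantitative results are those of Matulef, O'Donnell, Rubinfeld, and Servedio (2010), Mossel and Neeman (2015), and Eldan (2015). They show that a Gaussian set, or a Boolean function with small influences, is near a halfspace when its first-level weight or noise stability is near the Gaussian optimum. For example, on the uniform cube, first-level coefficients at most $\tau$ and first-level weight at least $2/\pi-\tau$ give distance $O(\sqrt\tau)$. In that approach an error of normal approximation enters before a root is taken. We use no extremal inequality, and obtain a bound linear in $\tau$ on every product space.

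**Four-point tests.** The same four points are used to test whether a function is a direct sum modulo two (Dinur and Golubev, 2019; Westover, Yu, and Zheng, 2025). There the sum itself is observed, whereas we may see only its sign.

**Misspecified costs.** Li and Duan (1989) showed that, for suitable designs, a convex cost with the wrong link recovers the direction of a linear index. Corollary 4 is in that spirit, but the existence of an index is proved rather than assumed. For general designs and base classes, label noise can defeat convex boosting (Long and Servedio, 2010).

## 3. Main results

**Theorem 1** *For every $v>0$ there is a constant $C$ with the following property. If the coordinates of $X$ are independent and $\operatorname{Var}\eta(X)\ge v$, then some nondecreasing $G:\mathbb R\to[0,1]$ satisfies*

$$\mathbb E\Big|\eta(X)-G\Big(\sum_{i=1}^d m_i(X_i)\Big)\Big|\le C\big(\tau+\xi^{1/3}\big).$$

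*Conversely, $\mathbb E|\eta(X)-G(f(X))|\ge\xi/4$ for every additive $f$ and every nondecreasing $G:\mathbb R\to[0,1]$.*

The first part is proved in Section 5. For the converse, the product defining $\xi_J$ vanishes identically for $G\circ f$, and it is 1-Lipschitz in each of the four function values.

**Corollary 2** *If $\mathbb P[X\in B]\,\mathbb P[X\notin B]\ge v$, then*

$$\xi/4\le\Delta(B)\le C\big(\tau+\xi^{1/3}\big).$$

*In particular, a set without XOR positions satisfies $\Delta(B)\le C\tau$.*

PROOF. With $f=\sum m_i$, we have $\mathbb E|\mathbb I_B-G(f)|=\int_0^1\mathbb P[X\in B\triangle\{G(f)>u\}]\,du$. So some threshold on $f$ achieves the upper bound. At an arbitrarily small cost we may move the threshold off the atoms of $f(X)$ and replace the $m_i$ by step functions. The lower bound is the converse in Theorem 1. ∎

Each of the two terms is of the right order even when the other is negligible.

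**Proposition 3** *There are absolute constants $c,C>0$ such that:*

*(i) for all large $d$, there are a product distribution and a set of probability $1/2+o(1)$ with $\xi=0$, $\tau\le Cd^{-1/2}$ and $\Delta\ge cd^{-1/2}$;*

*(ii) for each $\delta\in(0,1)$ and all large $d$, there are a product distribution and a set of probability $1/2$ with $\tau\le Cd^{-1/2}$, $\xi\le C\delta^3$ and $\Delta\ge c\delta$.*

A good classifier in the model need not be the one selected by boosting, as Example 2 of Blanchard, Lugosi, and Vayatis (2003) shows. In our setting, adjusting the threshold is enough. Let $A(f)=\mathbb E\log(1+e^{-Yf(X)})$ be the logit cost, and let $A_{\rm add}$ be its infimum over bounded additive functions.

**Corollary 4** *Under the assumptions of Theorem 1, suppose that $\nu\le\eta\le1-\nu$ for some $\nu>0$. Then every bounded additive $f$ satisfies*

$$\inf_{t}L(f-t)-L^*\le C\Big(\tau+\xi^{1/3}+\sqrt{A(f)-A_{\rm add}}\Big),$$

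*where $C$ depends only on $v$ and $\nu$.*

For the minimizer of the empirical cost of $n$ observations over $\mathcal F_\lambda$, the last term tends to zero in probability when $\lambda\to\infty$ and $\lambda/\sqrt n\to0$. This follows from the uniform deviation bound of Lugosi and Vayatis (2004).

**Remark 1.** (ADDING NOISE.) Blanchard, Lugosi, and Vayatis suggest flipping labels at random to keep $\eta$ away from $0$ and $1$, but warn that this destroys the additivity of the log-odds when $d>1$. Our hypotheses survive the operation. Flipping with probability $\nu<1/2$ multiplies $\tau$ and all excess risks by $1-2\nu$, and multiplies $\xi$ and the variance by $(1-2\nu)^2$. The extra assumption of Corollary 4 can therefore always be enforced.

**Remark 2.** (CONSTANTS.) The constant given by our proof grows rapidly as $v\to0$. We do not know whether it can be made absolute.

## 4. Examples of sets that stumps cannot realize

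The first example is the classical failure of double cancellation. The other two prove Proposition 3. Distributions are uniform unless stated otherwise.

**Example 1.** (THE CRITERION FAILS IN DIMENSION THREE.) In $\{0,1,2\}^3$ let

$$B_0=\{x_1+x_2+x_3>3\}\cup\{(0,1,2),(1,2,0),(2,0,1)\}.$$

This set is increasing. Every nontrivial split of three coordinates has a singleton on one side, so $B_0$ has no XOR position. The three listed points lie in $B_0$, and the other three permutations of $(0,1,2)$ do not. An additive function has the same sum over both triples, so it misclassifies one of the six points. Replacing points by subcubes gives a counterexample in $[0,1]^3$.

The example also shows that independence is needed. Under the uniform distribution on the six points, all main effects vanish and $\Delta(B_0)\ge1/6$.

**Example 2.** (THE TERM $\tau$ IS NEEDED.) In $\{0,1,2\}^d$ put $T=\sum_{i>3}(x_i-1)$ and

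$$B=\{T>0\}\cup\{T=0,\ (x_1,x_2,x_3)\in B_0\}.$$

In an XOR position, $T$ is nonnegative on one diagonal and nonpositive on the other, with equal sums. Hence $T=0$ at all four points, which would give an XOR position for $B_0$. Thus $\xi=0$. One coordinate can affect membership only if $|T|\le2$, so $\tau=O(d^{-1/2})$. By Example 1, $\Delta(B)\ge\mathbb P[T=0]/27\ge cd^{-1/2}$.

**Example 3.** (THE CUBE ROOT IS NEEDED.) In $\{-1,1\}^d$ put $T=(d-2)^{-1/2}\sum_{i>2}x_i$ and

$$B=\{T>\delta\}\cup\{|T|\le\delta,\ x_1=x_2\}.$$

Then $\tau=O(d^{-1/2})$, and $\Delta(B)\ge\mathbb P[|T|\le\delta]/4\ge c\delta$ for large $d$. In an XOR position, equality of the diagonal sums forces $|T|\le3\delta$ at all four points. For a $\rho$-random $J$, the vector $(T(y,z),T(y',z'),T(y',z))$ is asymptotically normal, with a covariance matrix of determinant $2\rho(1-\rho)$. Therefore

$$\limsup_{d\to\infty}\xi\le C\delta^3\int_0^1\frac{d\rho}{\sqrt{\rho(1-\rho)}} .$$

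## 5. Proof of Theorem 1 and related results

A small random block of coordinates acts on $\eta$ almost additively. If reversals are rare, its additive action must be nearly proportional, in most contexts, to the sum of its main effects (Lemma 7). This yields a differential inequality for the distance from a function of that sum (Lemma 8). A sorting argument then passes from blocks to the whole space.

### 5.1 Preliminary reductions

The letters $c,C$ denote positive constants depending only on $v$. The $L_2$ norm $\|\cdot\|$ is taken with all sets of coordinates fixed, while $\mathbb E$ also averages over any random sets. We write $a_-=\max(-a,0)$.

Put $h_I=\mathbb E[h\mid X_I]$. Let $h=\sum_Th^T$ be the Hoeffding decomposition, and let $h^{(k)}=\sum_{|T|=k}h^T$. For a $t$-random $I$ we have $\mathbb E\|h_I\|^2=\sum_kt^k\|h^{(k)}\|^2$.

For disjoint $J,K$, let $y,y'$ be copies of $X_J$ and let $z$ be a copy of $X_K$, all independent. Put

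$$P=\eta_J(y),\qquad Q=\eta_{J\cup K}(y,z),\qquad \zeta=\mathbb E_z(Q-Q')_+\cdot\mathbb E_z(Q-Q')_- ,$$

where a prime means that $y$ is replaced by $y'$. By Jensen's inequality, the mean of $\zeta$ is at most $\xi_J$. Since $\mathbb E_z(Q-Q')=P-P'$,

$$\mathbb E_z|Q-Q'|\le|P-P'|+2\sqrt\zeta,\qquad \mathbb E_z\big((Q-Q')(P-P')\big)_-\le\zeta. \tag{1}$$

We first show that the main effects carry a fixed amount of variance. Let $\sigma^2=\sum_i\|m_i\|^2$.

**Lemma 5** *There are $\xi_0,\sigma_0>0$, depending only on $v$, such that $\xi\le\xi_0$ implies $\sigma\ge\sigma_0$.*

PROOF. Put $w_k=\|\eta^{(k)}\|^2$. For a $\rho$-random $J$ and $K=J^c$, (1) gives

$$2\sum_k\big(1-(1-\rho)^k\big)w_k=\mathbb E(Q-Q')^2\le\sqrt\rho+2\sqrt{\xi(\rho)} .$$

If $\xi_0$ is small, the right side is at most $v/2$ for some $\rho\in[v^2/16,v^2/8]$. Then $\sum_{k>16/v^2}w_k\le v/2$, and hence $\sum_kk2^{1-k}w_k\ge c$.

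Now let $\rho$ be small, and suppose that

$$\sigma^2\le\rho,\qquad \xi(\rho)\le\rho^3,\qquad\xi(2\rho)\le\rho^3. \tag{2}$$

Let $n=\lfloor1/(2\rho)\rfloor$. Assign each coordinate to one of $J_1,\dots,J_n$ with probability $\rho$ each, and to $K$ otherwise. Let $D_j$ be the difference $Q-Q'$ for the pair $(J_j,K)$, with a common $z$. The Hoeffding terms with exactly one index in $J_j$ show that $\mathbb ED_j^2\ge c\rho$. Since $\mathbb E\operatorname{Var}\eta_{J_j}\le\rho\sigma^2+\rho^2$, (1) and (2) give $\mathbb E(\mathbb E_z|D_j|)^2\le C\rho^2$.

We have $D_j^2\le3\delta|D_j|+\mathbb I_{[|D_j|>3\delta]}$, and $D_j$ is symmetric. So, for a small constant $\delta$, each of the two probabilities $\mathbb P_z[\pm D_j>3\delta]$ has mean at least $c\rho$ and second moment at most $C\rho^2$. By the Paley–Zygmund inequality, the variables

$$a_j^\pm=\min\big(\rho,\ \mathbb P_z[\pm D_j>3\delta]\big)$$

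have mean at least $c\rho$. Given the partition, they are independent for different $j$, and $a_j^+,a_j^-$ have the same mean $\bar a_j\le\rho$. By exchangeability, for small $\rho$,

$$\mathbb E\,a_1^+a_2^-=\frac{\mathbb E\big[(\sum_j\bar a_j)^2-\sum_j\bar a_j^2\big]}{n(n-1)}\ge c\rho^2 .$$

Given the partition and $z$, the $D_j$ are independent, and their second moments sum to at most $1$ by Bessel's inequality. Hence $\mathbb ED_1^2D_2^2\le C\rho^2$. The difference $Q-Q'$ for $(J_1\cup J_2,K)$ is $D=D_1+D_2+R$, where $R$ collects the terms meeting both blocks. For small $\rho$,

$$\mathbb ER^2\le2\rho^2\sum_kk(k-1)(3/4)^{k-2}w_k\le C\rho^2 .$$

Thus $\beta=\mathbb P_z[\,|R|>\delta\text{ or }\min(|D_1|,|D_2|)>\delta\,]$ has mean at most $C\rho^2$. Moreover, $\mathbb E_zD_+\ge\delta(a_1^+-\beta)_+$ and $\mathbb E_zD_-\ge\delta(a_2^--\beta)_+$. Consequently,

$$\rho^3\ge\xi(2\rho)\ge\delta^2\,\mathbb E[a_1^+a_2^--2\rho\beta]\ge c\rho^2-C\rho^3 .$$

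So (2) is impossible for all $\rho$ up to some constant $\rho_1$. If $\xi_0$ is small, its last two conditions hold for some $\rho\in[\rho_1/2,\rho_1]$. Therefore $\sigma^2>\rho_1/2$. ∎

The theorem is trivial if $\xi>\xi_0$, so we assume $\sigma\ge\sigma_0$. Define

$$\theta=\tau/\sigma+\xi^{1/3},\qquad Z_i=m_i(X_i)/\sigma,\qquad S_I=\sum_{i\in I}Z_i,\qquad s_I=\|S_I\|,$$

and let $S=\sum_iZ_i$. Then $\|S\|=1$, $|Z_i|\le\theta$ and $\xi\le\theta^3$. We seek an error $C\theta$, so we may assume that $\theta$ is smaller than any given constant. For a $t$-random $I$,

$$\mathbb E(s_I^2-t)^2\le t\theta^2. \tag{3}$$

Let $N$ be the standard Gaussian partner of $S$, as defined in Appendix A. Expand $G_0(x)=\mathbb E[\eta\mid N=x]=\sum_k\alpha_kH_k(x)$ in orthonormal Hermite polynomials. For $0<t\le1/2$ put

$$\gamma_t(x)=\mathbb E\,G_0(x+\sqrt{1-t}\,N)=\sum_k\alpha_kt^{k/2}H_k(x/\sqrt t).$$

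The first expression also defines $\gamma_0$. Since $0\le G_0\le1$, we have $|\gamma_t'|\le1$ and $|\gamma_t''|+|\partial_t\gamma_t|\le C$. Also $\mathbb E\gamma_t'(\sqrt tN)=\alpha_1=\sigma+O(\theta)$ by (A2). Hence there is a constant $c_0\in(0,1/2)$ such that

$$\sigma/2\le\gamma_t'(x)\le1\qquad\text{whenever } |x|\le c_0,\ \sqrt t\le c_0. \tag{4}$$

Finally, define

$$S^{[k]}=\sqrt{k!}\sum_{|T|=k}\prod_{i\in T}Z_i,\qquad g=\eta-\sum_k\alpha_kS^{[k]} .$$

The $S^{[k]}$ are orthogonal and have norm at most $1$. Thus $\|g\|\le2$, $g^{(0)}=0$ and $\|g^{(1)}\|=|\sigma-\alpha_1|\le C\theta$.

**Lemma 6** *There is an absolute constant $t_0\in(0,1/4]$ such that $\sum_kt_0^{k}(\mathbb E\,gS^{[k]})^2\le C\theta^2$ and, for every $t\le t_0$ and a $t$-random $I$,*

$$\mathbb E\|\eta_I-g_I-\gamma_t(S_I)\|^2\le C\theta^2 .$$

PROOF. Let $C_1\geq 1$ be the constant of Lemma 12, and take $t_0=1/(8C_1^2)$. That lemma bounds

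$$\mathbb E\,gS^{[k]}=\mathbb E\,\eta\,\big(S^{[k]}-H_k(N)\big)+\alpha_k\big(1-\|S^{[k]}\|^2\big)$$

by $3C_1^k\theta$ in absolute value, which proves the first claim.

If $s_I^2\le2t_0$, we sum Lemma 12 over $k$ with weights $\alpha_k$ and use (A2). This gives $\|\eta_I-g_I-\gamma_{s_I^2}(S_I)\|\le C\theta$. By (3), both the event $s_I^2>2t_0$ and the replacement of $s_I^2$ by $t$ cost $O(\theta^2)$ in mean square. ∎

### 5.2 Approximation on small blocks

The next lemma is the central estimate. Norms in it are taken over $(y,z)$.

**Lemma 7** *Let $J,K$ be disjoint, let $s=s_J\le1$, and assume that $s/\theta$ exceeds a sufficiently large constant. Suppose that*

$$P=\gamma(S_J)+\varepsilon(y),\qquad Q=a_z(S_J)+b_z(y)+q_z(y),$$

*where $\sigma/2\le\gamma'\le1$ on $[-4s,4s]$, each $a_z$ is 5-Lipschitz, and each $b_z$ is additive and orthogonal to $1$ and $S_J$. If $\|b\|<\infty$, then*

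$$\|b\|^2\le C\big(\|q\|^2+\|\varepsilon\|^2/s+\theta^2+\xi_J/\theta\big).$$

PROOF. We compare $y$ with points $y'$ whose score is shifted in the direction of the sign of $b_z(y)$, but by too little to compensate for $b_z(y)$. In this proof write $S$ for $S_J$. Put $\varsigma=\operatorname{sgn}b$ and $u=\min(|b|/20,s)$. For a large absolute constant $M$, define

$$\Omega=\big\{|S|\le2s,\ |b|\ge M\theta,\ u\le\varsigma(S'-S)\le2u\big\},\qquad W=\max(20s,|b|)\,\mathbb I_\Omega .$$

For an event $E$, let $\mu(E)=\mathbb E[W|b|\,\mathbb I_E]$.

*Properties of the weight.* If $|S|\le2s$ and $|b|\ge M\theta$, then (A1) shows that $\Omega$ has probability between $cu/s$ and $Cu/s$ given $(y,z)$. In that case $c|b|\le\mathbb E[W\mid y,z]\le C|b|$. By Lemma 11(i), at least half of $\|b\|^2$ comes from $\{|S|\le2s\}$. Hence

$$c\|b\|^2-C\theta^2\le\mu(\Omega)\le C\|b\|^2. \tag{5}$$

For every $x\ge0$, the conditional mean of $W\mathbb I_{[|b|\le x]}$ given $(y,z)$ is at most $Cx$. The same holds given $(y',z)$. Indeed, the variable vanishes if $x<M\theta$. Otherwise it is at most $\max(20s,x)$ and vanishes unless $|S-S'|\le2\min(x/20,s)$, so (A1) applies.

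Let $f=f(y,z)\ge0$ and $\kappa>0$. Splitting according to whether $f$, respectively $f'$, exceeds $\kappa|b|$, we get $\mathbb E[W\mathbb I_E(f+f')]\le2\kappa\mu(E)+C\|f\|^2/\kappa$. Optimizing in $\kappa$ gives

$$\mathbb E[W\mathbb I_E(f+f')]\le C\|f\|\sqrt{\mu(E)}. \tag{6}$$

*Lower bound.* Put $D=\varsigma(Q-Q')$. On $\Omega$ we have $D\ge|b|/2-\varsigma b'-|q|-|q'|$. Applying Lemma 11(ii) to the integral over $y'$ gives $|\mathbb E\,W\varsigma b'|\le C\theta\|b\|+C(\theta/s)\|b\|^2$. Since $\theta/s$ is small, (5) and (6) yield

$$\mathbb E\,WD\ge c\|b\|^2-C\theta^2-C\|q\|^2. \tag{7}$$

*Upper bound.* Let $r=((Q-Q')(P-P'))_-$, so that $\mathbb Er\le\xi_J$ by (1). At points of $\Omega$ where $|\varepsilon|+|\varepsilon'|\le\sigma u/4$, we have $\varsigma(P'-P)\ge\sigma u/4$, and therefore

$$D_+\le Cr/u. \tag{8}$$

We divide $\Omega$ into three parts.

On the first part, $u<s$ and $|\varepsilon|+|\varepsilon'|\le\sigma u/4$. Here $W/u\le C/\theta$, so by (8) the contribution to $\mathbb E\,WD$ is at most $C\xi_J/\theta$.

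On the second part $E$, $u<s$ and $|\varepsilon|+|\varepsilon'|>\sigma u/4$. Here $|b|\le C(|\varepsilon|+|\varepsilon'|)$, so (6) gives $\mu(E)\le C\|\varepsilon\|\sqrt{\mu(E)}$, that is, $\mu(E)\le C\|\varepsilon\|^2$. Since $|D|\le2|b|+|b'|+|q|+|q'|$, another use of (6) bounds the contribution by $C(\|b\|+\|q\|)\|\varepsilon\|$.

On the third part $F$, $u=s$ and $W=|b|$. Since $D\le1$, the contribution is at most $\|b\|(\mathbb E D_+\mathbb I_F)^{1/2}$. The points of $F$ not covered by (8) lie in

$$F_0=\big\{|S|\le4s,\ |S'|\le4s,\ |\varepsilon|+|\varepsilon'|>\sigma s/4\big\},$$

an event that does not depend on $z$. On $F_0$, (1) gives

$$\mathbb E_z|Q-Q'|\le|P-P'|+s+\zeta/s\le C(\varepsilon^2+\varepsilon'^2+\zeta)/s .$$

Together with (8), this shows that $\mathbb ED_+\mathbb I_F\le C(\|\varepsilon\|^2+\xi_J)/s$.

Comparing the sum of the three contributions with (7) proves the lemma. ∎

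**Lemma 8** *For $t\le t_0/2$ and a $t$-random $I$, we have $\mathbb E\|\eta_I-\gamma_t(S_I)\|^2\le C\theta^2$.*

PROOF. Let $\mathcal D(t)=\sum_kt^k\|g^{(k)}\|^2$. By Lemma 6 it suffices to show that $\mathcal D(t_0/2)\le C\theta^2$. We first prove that

$$\mathcal D(t)\le C\sqrt\rho\;\mathcal D''(t+\rho)+C\rho^{-4}\theta^2 \tag{9}$$

whenever $t+\rho\le t_0$, $\rho$ is below a small constant, and $\xi(\rho)\le2\xi/\rho$. Since $\mathcal D\le4$, we may assume $\theta\le\rho^2$. Abbreviate $\Lambda=\theta^2+\rho^2\mathcal D''(t+\rho)$.

Assign each coordinate to $J$ with probability $\rho$ and to $K$ with probability $t$, disjointly. Write $s=s_J$. By (3), the event $\mathcal G=\{|s^2-\rho|\le\rho^2\}$ fails with probability at most $\theta^2/\rho^3$.

For fixed $z$, let $V_z$ be the degree-one part of $y\mapsto g_{J\cup K}(y,z)$, and let $\ell_z=\mathbb E_y[V_zS_J]$. On $\mathcal G$ define $b_z=V_z-\ell_zS_J/s^2$.

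*Lower bound on $b$.* We have $\mathbb E\|V\|^2=\rho\mathcal D'(t)$. Let $\mathbb E_j$ denote integration over $X_j$, and put $u_{j,T}=\mathbb E_j[Z_jg^{T\cup\{j\}}]$ for $j\notin T$. Then $\ell=\sum_{T\subset K}\sum_{j\in J}u_{j,T}$, and terms with different $T$ are orthogonal. With the operator $\partial$ of Lemma 13,

$$\begin{aligned}\mathbb E\ell^2&=\sum_Tt^{|T|}\Big(\rho^2\Big\|\sum_{j\notin T}u_{j,T}\Big\|^2+\rho(1-\rho)\sum_{j\notin T}\|u_{j,T}\|^2\Big)\\&\le\rho^2\sum_{k\ge1}t^{k-1}\|\partial g^{(k)}\|^2+\rho\theta^2\mathcal D'(t)\\&\le\rho^2\big(\mathcal D'(t)-\mathcal D(t)\big)+C\rho\theta^2 .\end{aligned}$$

The last line uses Lemmas 13 and 6. Now $\|b\|^2=\|V\|^2-\|\ell\|^2/s^2$, $\|V\|\le2$ and $\mathcal D'(t)\le C\theta^2+\mathcal D''(t+\rho)$. It follows that

$$\mathbb E\big[\|b\|^2\mathbb I_{\mathcal G}\big]\ge\rho\mathcal D(t)-C\Lambda-C\theta^2/\rho^3. \tag{10}$$

*Upper bound on $b$.* By Lemma 6, $P=\gamma_\rho(S_J)+\varepsilon$ with $\mathbb E\|\varepsilon\|^2\le2\mathcal D(\rho)+C\theta^2\le C\Lambda$. The part of $g_{J\cup K}$ of degree at least two in $y$ has mean square $\mathcal D(t+\rho)-\mathcal D(t)-\rho\mathcal D'(t)\le\Lambda$. So, by Lemma 6 again, on $\mathcal G$,

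$$Q=\gamma_{t+\rho}(S_K+S_J)+g_K+(\ell_z/s^2)S_J+b_z+\tilde q_z,\qquad\mathbb E\big[\|\tilde q\|^2\mathbb I_{\mathcal G}\big]\le C\Lambda. \tag{11}$$

We must control the slope $\ell_z/s^2$. Multiplying (11) by $S_J$ and integrating over $y$ gives

$$|\ell_z|\le|\mathbb E_yQS_J|+s^2+s\|\tilde q_z\| .$$

Here $\mathbb E_yQS_J=\sum_{j\in J}\omega_j$, where $\omega_j=\mathbb E[\eta Z_j\mid X_K=z]$. Bessel's inequality gives $\sum_{j\notin K}|\omega_j|\le1$ and $\sum_{j\notin K}\omega_j^2\le\theta^2$. Given $K$, each remaining index belongs to $J$ independently with probability at most $2\rho$. Hence

$$\mathbb E\big(|\mathbb E_yQS_J|-2\rho\big)_+^2\le2\rho\theta^2 .$$

On $\mathcal G$ we have $2\rho\le3s^2$. Truncating the slope to $[-4,4]$ therefore replaces $\tilde q$ by a remainder $q$ that still satisfies $\mathbb E[\|q\|^2\mathbb I_{\mathcal G}]\le C\Lambda$. The first three terms of (11) then form a 5-Lipschitz function of $S_J$. By (4), Lemma 7 applies and gives

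$$\mathbb E\big[\|b\|^2\mathbb I_{\mathcal G}\big]\le C\Lambda/\sqrt\rho+C\theta^2/\rho .$$

Together with (10), this proves (9).

*Iteration.* We finish with an absorption argument familiar from regularity theory (Giaquinta and Giusti, 1982). Let $M=\max_{0\le t\le t_0}(t_0-t)^{16}\mathcal D(t)$. Given $t<t_0$, put $r=(t_0-t)/3$. For a small constant $\delta$, choose $\rho\in[\delta r^4/2,\delta r^4]$ with $\xi(\rho)\le2\xi/\rho$, which is possible by averaging. The coefficients of $\mathcal D$ are nonnegative, so

$$\mathcal D''(t+\rho)\le2r^{-2}\mathcal D(t+2r)\le2Mr^{-18}.$$

Thus (9) gives $M\le C\sqrt\delta\,M+C\delta^{-4}\theta^2$. Taking $\delta$ small enough, we obtain $M\le C\theta^2$. ∎

### 5.3 Monotonicity

**Lemma 9** *There is a constant $r_0\in(0,t_0/2]$ such that, for each $r\in(0,r_0]$, some nondecreasing function $\tilde\gamma_r$ satisfies $\mathbb E|\gamma_r(\sqrt rN)-\tilde\gamma_r(\sqrt rN)|\le C\theta$.*

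PROOF. Let $t=t_0/4$ and $\rho_2=\min(t/5,c_0^2)$. Choose $\rho\in[\rho_2/2,\rho_2]$ with $\xi(\rho)\le C\xi$. Put $s=\sqrt\rho$ and $\Gamma=\gamma_{t+\rho}$, and let $\varphi_w$ be the centered normal density of variance $w$.

Take $J,K$ as in the previous proof. Let $N_J,N_K$ be the Gaussian partners of $S_J,S_K$ with variances $\rho,t$. By Lemma 8, (A2) and (3), $P$ and $Q$ are within $C\theta$ in $L_2$ of $\gamma_\rho(N_J)$ and $\Gamma(N_K+N_J)$. By (1), the variable $((Q-Q')(P-P'))_-\in[0,1]$ has mean square at most $C\theta^3$. We substitute the approximations, restrict to $|N_J|,|N_J'|\le s$, and use (4). This shows that

$$\delta(x)=\int_{-s}^s\!\int_{-s}^s\Big(\big(\Gamma(x+u)-\Gamma(x+u')\big)(u-u')\Big)_-du\,du'\quad\text{satisfies}\quad\int\delta^2\varphi_t\le C\theta^2 .$$

Let $\psi$ be smooth and unimodal on $[-s,s]$, positive inside and zero at the endpoints, with mode $u_0$. The function $\chi(u)=-\psi'(u)/(u-u_0)$ satisfies $0\le\chi\le\|\psi''\|_\infty$, $\int\chi\ge\psi(0)$ and $\int(u-u_0)\chi=0$. Integration by parts gives

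$$\iint\big(\Gamma(x+u)-\Gamma(x+u')\big)(u-u')\chi(u)\chi(u')\,du\,du'=2\Big(\int\chi\Big)\int\Gamma'(x+u)\psi(u)\,du .$$

Hence $\int\Gamma'(x+u)\psi(u)\,du\ge-\delta(x)\|\psi''\|_\infty^2/\psi(0)$.

Let $r\le t/2$ and $w=t+\rho-r\in[t/2,6t/5]$, so that $\gamma_r=\Gamma*\varphi_w$. Let $\beta$ be the probability density proportional to $s^2-u^2$ on $[-s,s]$. Apply the last inequality to the log-concave function $\psi(u)=\beta(u)\varphi_w(x+u-a)$ and integrate over $x$. We obtain

$$\gamma_r'(a)\ge-C\int\delta(x)e^{-(x-a)^2/(3w)}dx\ge-C_2\theta e^{C_2a^2}$$

for a constant $C_2$. The last step is the Cauchy–Schwarz inequality, using $2/(3w)\ge5/(9t)>1/(2t)$. Take $\tilde\gamma_r(a)=\gamma_r(a)+C_2\theta\int_0^ae^{C_2x^2}dx$ and $r_0=\min(t/2,1/(4C_2))$. ∎

The next lemma treats a single split and needs no assumption on main effects or variance.

**Lemma 10** *Let $K=J^c$. Let $U$ be uniform on $[0,1]$, built from $y$ and independent randomization so that $P$ is a nondecreasing function of $U$. Let $\Psi(\cdot,z)$ be the quantile function of $\eta(X_J,z)$. Then*

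$$\mathbb E|\eta(y,z)-\Psi(U,z)|\le C\xi_J^{1/3}.$$

PROOF. Cut $[0,1]$ into $n$ equal intervals. Let $F_j(z)$ be the mean of $\eta(y,z)$ given that $U$ lies in the $j$th one. Let $\zeta_{jl}$ be the mean of $\zeta$ given that $U,U'$ lie in the $j$th and $l$th, so that $\sum_{j,l}\zeta_{jl}=n^2\xi_J$. By (1), replacing $\eta$ by these means costs at most $1/n+2\sqrt{n\xi_J}$ in $L_1$. Also by (1), $\mathbb E(F_j-F_l)_+\le\sqrt{\zeta_{jl}}$ for $j<l$.

A 0–1 sequence $(f_j)$ can be made nondecreasing by changing at most $4\sum_{j<l}(f_j-f_l)_+/(l-j)$ terms. To see this we follow Ergün et al. (2000). Call $j$ bad if the sum of $1/|l-j|$, over all $l$ forming an inversion with $j$, is at least $1/2$. The number of bad indices obeys the stated bound. Every index between the two ends of an inversion forms an inversion with one of them, so one end is bad. The remaining terms are therefore in order.

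Passing to quantile functions is a contraction in $L_1$. Hence sorting a function moves it by at most twice its distance from the nondecreasing functions. Integrating over level sets, we find that sorting the sequences $(F_j(z))_j$ costs at most

$$\frac8n\sum_{j<l}\frac{\sqrt{\zeta_{jl}}}{l-j}\le C\sqrt{n\xi_J}.$$

So $\eta$ is within $C(1/n+\sqrt{n\xi_J})$ of a function of $(U,z)$ that is nondecreasing in $U$, and $\Psi(U,z)$ is at most twice as far from $\eta$. Optimize over $n$. ∎

### 5.4 Proofs of the main results

PROOF OF THEOREM 1. Fix an even constant $n\ge2/r_0$. Choose $u\in[0,1/(2n)]$ with $\xi(1/n-u)+\xi(1/n+u)\le2n\xi$. Let half of the numbers $\rho_1,\dots,\rho_n$ equal $1/n-u$ and the others $1/n+u$.

Place each coordinate independently in cell $(k,l)$ of an $n\times n$ array with probability $\rho_k\rho_l$. Let $N_{kl}$ be the Gaussian partner, with variance $\rho_k\rho_l$, of the sum of the $Z_i$ in that cell. We regard its auxiliary randomization as part of the cell, so the cells remain independent. For a row or column $J$, let $N_J$ be the sum of its variables $N_{kl}$.

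The $k$th row and the $k$th column are $\rho_k$-random. By Lemmas 8 and 9, (A1), (A2), (3) and Markov's inequality, we may fix an array with the following properties.

- Each row or column $J$ has $\xi_J\le C\theta^3$, and $\|\eta_J-\tilde\gamma(N_J)\|_1\le C\theta$ for some nondecreasing $\tilde\gamma$.
- In each cell, the distribution functions of the sum and of its partner differ by at most $C\theta$.

For the $k$th row $J$, put $U_k=\Phi(N_J/\sqrt{\rho_k})$. Given a function $F(y,z)$, let $R_kF$ be the quantile function of $F(\cdot,z)$ evaluated at $U_k$. The operator $R_k$ preserves pointwise order and is a contraction in $L_1$. In the notation of Lemma 10, $R_k\eta=\Psi(U_k,z)$. With $\bar\Psi=\mathbb E_z\Psi$, monotonicity gives

$$\|\Psi(U,z)-\Psi(U_k,z)\|_1=\|\bar\Psi(U)-\bar\Psi(U_k)\|_1\le2\|\bar\Psi(U)-\tilde\gamma(N_J)\|_1\le C\theta .$$

The middle inequality holds because $(\bar\Psi(U_k),\tilde\gamma(N_J))$ is the comonotone, hence optimal, coupling of the laws of $\bar\Psi(U)$ and $\tilde\gamma(N_J)$. The last one uses Lemma 10, averaged over $z$. The same lemma now gives $\|\eta-R_k\eta\|_1\le C\theta$.

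Therefore $F=R_1\cdots R_n\eta$ is within $C\theta$ of $\eta$ in $L_1$. It is a function of the Gaussian row sums $N_{k\cdot}$ alone, and is nondecreasing in each. In the same way we obtain a function $\tilde F$ of the Gaussian column sums with $\|\eta-\tilde F\|_1\le C\theta$.

Let $\bar N=\sum_{k,l}N_{kl}$. The variables $N_{k\cdot}-\rho_k\bar N$ are uncorrelated with the column sums, and hence independent of them. So the conditional expectation of $F$ given the column sums is $G(\bar N)$ for some nondecreasing $G:\mathbb R\to[0,1]$. Since $\|\tilde F-G(\bar N)\|_1\le\|\tilde F-F\|_1$, we get $\|\eta-G(\bar N)\|_1\le C\theta$.

Finally, replace the $N_{kl}$ by the true cell sums, one at a time. Each pair is comonotone and independent of the other cells. Integrating over the level sets of $G$ shows that each replacement costs at most the uniform distance between the two distribution functions. Hence $\|\eta-G(S)\|_1\le C\theta$. ∎

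PROOF OF COROLLARY 4. Constants may now depend on $\nu$. We may assume that $\xi\le\xi_0$ and that $\theta$ and $A(f)-A_{\rm add}$ are small.

We start with an inequality. Let $u$ be additive, and let $F$ have main effects $F_i$. If $|\mathbb EF|$, $\max_i\|F_i\|_\infty$ and $(\sum_i\|F_i\|^2)^{1/2}$ are at most $\delta$, then

$$|\mathbb E\,Fu|\le C\delta\|u\|_1. \tag{12}$$

Indeed, take $\delta=1$ and let $u_i$ be the main effects of $u$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\Big(\sum_iu_i^2\Big)^{1/2}\ge\sum_i\mathbb E|u_iF_i|\cdot\mathbb E\Big(1+\sum_{j\ne i}F_j^2\Big)^{-1/2}\ge2^{-1/2}\sum_i\mathbb E|u_iF_i| .$$

The left side is at most $C\|u\|_1$ by the Marcinkiewicz–Zygmund inequality, and (12) follows.

Let $f_0=\alpha+\beta S$ minimize $A$ among affine functions of $S$. Since $\nu\|f_0\|_1\le A(f_0)\le\log2$ and $\|S\|_1\ge c$, we have $|\alpha|+|\beta|\le C$. The residual $R=(1+e^{-f_0})^{-1}-\eta$ is orthogonal to $1$ and $S$. As $\mathbb E\eta S=\sigma$, this implies $\beta\ge4\sigma$.

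Taylor's formula gives main effects $R_i=\kappa Z_i+O(Z_i^2+\|Z_i\|^2)$, with $\kappa$ independent of $i$. The identity $\mathbb ERS=0$ forces $\kappa=O(\theta)$. So (12) applies to $R$ with $\delta=C\theta$.

Put $u=f-f_0$. Applying (12) to $F=\operatorname{sgn}(u)\mathbb I_{[|S|>M]}$, with a large constant $M$, shows that $\mathbb E|u|\mathbb I_{[|S|\le M]}\ge\|u\|_1/2$. On $\{|S|\le M\}$, the conditional cost exceeds its tangent at $f_0$ by at least $c\min(u^2,|u|)$. This function of $u$ is within a constant factor of a convex one, so Jensen's inequality yields

$$A(f)-A_{\rm add}\ge A(f)-A(f_0)\ge c\min(\|u\|_1^2,\|u\|_1)-C\theta\|u\|_1 .$$

Hence $\|u\|_1\le C(\theta+\sqrt{A(f)-A_{\rm add}})$.

The rule $\{G(S)>1/2\}$ has excess risk at most $2\|\eta-G(S)\|_1\le C\theta$. If it is constant, a sufficiently extreme threshold on $f$ reproduces it. Otherwise it thresholds $f_0$ at some level $t$, and it differs from $\{f>t\}$ only where $|f_0-t|\le|u|$.

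Split the coordinates into two groups, each carrying at least a quarter of the variance of $S$. Accordingly, write $u$ as a sum of two functions of $L_1$ norm at most $2\|u\|_1$. Conditioning on each group in turn and applying (A1) to the other gives $\mathbb P[|f_0-t|\le|u|]\le C(\|u\|_1+\theta)$. ∎

## Appendix A: sums of small independent variables

Here $Z_i=Z_i(X_i)$ are centered, $|Z_i|\le\theta$, $s_i=\|Z_i\|$ and $\sum_is_i^2=1$. All constants are absolute. We rely on two published results on normal approximation.

The Berry–Esseen theorem gives

$$\sup_x\big|\mathbb P[S_I\le x]-\Phi(x/s_I)\big|\le\theta/s_I,\qquad\text{and hence}\qquad\mathbb P[|S_I-x|\le r]\le(r+2\theta)/s_I. \tag{A1}$$

Bobkov (2018) proves the following for every $p\ge1$. If $U_i$ are independent and centered, with $\sum\mathbb EU_i^2=1$, then the Wasserstein distance of order $p$ between $\sum U_i$ and the standard normal law is at most $c_p(\sum\mathbb E|U_i|^{p+2})^{1/p}$.

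The *Gaussian partner* of $S_I$ with variance $t$ is the centered normal variable $N_I$ of that variance which is comonotone with $S_I$. It is built from $S_I$ and an independent uniform variable. Taking $p=4$ in Bobkov's theorem gives

$$\|S_I-N_I\|_4\le C\big(\theta+|s_I-\sqrt t|\big). \tag{A2}$$

**Lemma 11** *Let $s=s_J\ge2\theta$. Let $b=\sum_{j\in J}b_j(X_j)$ have centered terms and satisfy $\mathbb E\,bS_J=0$. Then*

*(i) $\mathbb E\,b^2S_J^2\le2s^2\|b\|^2$;*

*(ii) $|\mathbb E\,b\,\mathbb I_{[S_J\in\mathcal I]}|\le C\theta\|b\|/s$ for every bounded interval $\mathcal I$.*

PROOF. Expanding the product gives

$$\mathbb E\,b^2S_J^2\le(\theta^2+s^2)\|b\|^2+2\sum_{j\ne l}\mathbb E[b_jZ_j]\,\mathbb E[b_lZ_l].$$

The last sum is nonpositive because $\sum_j\mathbb E\,b_jZ_j=0$. This proves (i).

For $|\omega|\le1/(2\theta)$, Taylor's formula gives $|\mathbb Ee^{i\omega Z_j}|\le e^{-\omega^2s_j^2/4}$ and

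$$\frac{\mathbb E\,b_je^{i\omega Z_j}}{\mathbb E\,e^{i\omega Z_j}}=i\omega\,\mathbb E\,b_jZ_j+O(\omega^2\theta s_j\|b_j\|).$$

The linear terms cancel when summed over $j$, so $|\mathbb E\,be^{i\omega S_J}|\le C\omega^2\theta s\|b\|e^{-\omega^2s^2/4}$. Let $U$ be an independent variable of finite variance whose characteristic function is supported in $[-1/2,1/2]$. Fourier inversion proves (ii) with $S_J+\theta U$ in place of $S_J$.

Removing $U$ costs at most $\mathbb E|b|\mathbb I_{[|S_J-x|\le\theta|U|]}$ for each endpoint $x$ of $\mathcal I$. Split $J$ into two parts of variance at least $s^2/4$, and split $b$ accordingly. For each part of $b$, condition on its coordinates and on $U$, and apply (A1) to the other part. The cost is at most $C\theta\|b\|/s$. ∎

The convergence of elementary symmetric polynomials to Hermite polynomials is classical (Rubin and Vitale, 1980). We need it with a rate.

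**Lemma 12** *There is a constant $C_1$ such that, if $s=s_I>0$ and $N_I$ is the partner of $S_I$ with variance $s^2$, then for all $k\ge1$,*

$$\big\|(S^{[k]})_I-s^kH_k(N_I/s)\big\|\le C_1^k\,\theta\,s^{k-1}.$$

PROOF. By scaling we may take $s=1$, without assuming that $\theta$ is small. We claim that, for complex $\lambda$ with $|\lambda|\ge1$,

$$\Big\|\prod_{i\in I}(1+\lambda Z_i)-e^{\lambda N_I-\lambda^2/2}\Big\|\le C\theta e^{C|\lambda|^2}.$$

Both terms have norm at most $e^{|\lambda|^2/2}$, which settles the case $|\lambda|\theta>1/2$. Otherwise both have $L_4$ norm at most $e^{C|\lambda|^2}$. With $V=\sum_{i\in I}Z_i^2$, their logarithms differ by

$$\lambda(S_I-N_I)-\lambda^2(V-1)/2+O(|\lambda|^3\theta V).$$

This has $L_4$ norm at most $C|\lambda|^3\theta$, by (A2) and the bound $\|V-1\|_4\le C\theta$. The claim follows from $|e^a-e^b|\le|a-b|(|e^a|+|e^b|)$.

The coefficient of $\lambda^k$ in the difference is $\big((S^{[k]})_I-H_k(N_I)\big)/\sqrt{k!}$. Cauchy's formula on the circle $|\lambda|=\sqrt k$ completes the proof. ∎

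**Lemma 13** *Put $\partial h=\sum_i\mathbb E_i[Z_ih]$. If $h=h^{(k)}$ with $k\ge1$, then*

$$\|\partial h\|^2\le(k-1)\|h\|^2+\big(\mathbb E\,hS^{[k]}\big)^2 .$$

PROOF. Let $\mathcal H$ be the orthogonal sum of the spaces of centered square-integrable functions of $X_i$. Then $S$ is a unit vector of $\mathcal H$. Define a symmetric tensor $\mathbf h\in\mathcal H^{\otimes k}$ whose component at $(i_1,\dots,i_k)$ is $h^{\{i_1,\dots,i_k\}}/\sqrt{k!}$ if the indices are distinct, and zero otherwise. Let $\Pi_j$ be the projection onto $S$ in the $j$th factor. Then

$$\|\mathbf h\|=\|h\|,\qquad\|\Pi_j\mathbf h\|^2=\|\partial h\|^2/k,\qquad\|\Pi_1\cdots\Pi_k\mathbf h\|=|\mathbb E\,hS^{[k]}| .$$

The projections commute, so $\sum_j\Pi_j\le(k-1)\,\mathrm{Id}+\Pi_1\cdots\Pi_k$. Applying this inequality to $\mathbf h$ proves the lemma. ∎

## References

G. Blanchard, G. Lugosi, and N. Vayatis. On the rate of convergence of regularized boosting classifiers. *Journal of Machine Learning Research*, 4:861–894, 2003.

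S.G. Bobkov. Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probability Theory and Related Fields*, 170:229–262, 2018.

D. Bouyssou and T. Marchant. Additive conjoint measurement with ordered categories. *European Journal of Operational Research*, 203:195–204, 2010.

G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, pages 16–26. Stanford University Press, 1960.

I. Dinur and K. Golubev. Direct sum testing: the general case. In *APPROX/RANDOM*, 2019.

R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae*, 201:561–624, 2015.

C.C. Elgot. Truth functions realizable by single threshold organs. In *Switching Circuit Theory and Logical Design*, 1961.

F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 60:717–751, 2000.

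M. Giaquinta and E. Giusti. On the regularity of the minima of variational integrals. *Acta Mathematica*, 148:31–46, 1982.

C.H. Kraft, J.W. Pratt, and A. Seidenberg. Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30:408–419, 1959.

D.H. Krantz, R.D. Luce, P. Suppes, and A. Tversky. *Foundations of Measurement*, volume I. Academic Press, 1971.

K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17:1009–1052, 1989.

P.M. Long and R.A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

G. Lugosi and N. Vayatis. On the Bayes-risk consistency of regularized boosting methods. *Annals of Statistics*, 32:30–55, 2004.

K. Matulef, R. O'Donnell, R. Rubinfeld, and R.A. Servedio. Testing halfspaces. *SIAM Journal on Computing*, 39:2004–2047, 2010.

E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *Journal of the European Mathematical Society*, 17:433–482, 2015.

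H. Rubin and R.A. Vitale. Asymptotic distribution of symmetric statistics. *Annals of Statistics*, 8:165–170, 1980.

L.J. Savage. *The Foundations of Statistics*. Wiley, 1954.

A. Taylor and W. Zwicker. Simple games and magic squares. *Journal of Combinatorial Theory, Series A*, 71:67–88, 1995.

A. Westover, E. Yu, and K. Zheng. New direct sum tests. In *Innovations in Theoretical Computer Science*, 2025.
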